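# EXACT MINIMAX TRACKING PERFORMANCE OF HYPERSLAB PROJECTION ALGORITHM IN UNIFORM NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves that the *hyperslab projection algorithm (HSPA)*, a relaxed set-membership NLMS algorithm, solves a filtering problem exactly. Let the inputs have unit norm and let the noise be uniform on $[-B,B]$. Let the unknown vector drift as a martingale, which may depend on past noise, with average power at most $q\le B^2/6$. Then, at every filter length, HSPA with stepsize $1/2$ and threshold $B-(6Bq)^{1/3}$ minimizes the worst-case steady-state excess error *among all causal filters*. The minimax value is $(6Bq)^{2/3}/3$, whereas linear filters cannot go below $B\sqrt{q/3}$. The worst case is over inputs and drifts; for any prescribed input, HSPA is within a factor $1.029$ of minimax. For $q<B^2/6$, a self-tuned threshold attains the same value without knowing $q$. As $q\to0$, the optimality extends to symmetric unimodal noise densities that are continuous and positive on a compact support. We also find the exact minimax error of long filters with independent spherical inputs, for every symmetric log-concave noise.

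***Index Terms***— Adaptive filters, hyperslab, minimax tracking, energy conservation relation, martingale coupling

## 1. INTRODUCTION

Set-theoretic adaptive filters modify the *normalized least mean square (NLMS)* algorithm [1] by projecting onto a set that allows for the noise [2, 3]. The basic example is HSPA, which has a stepsize $\mu$ and a threshold $\rho$. Takahashi and Yamada [4, 5] asked how these parameters determine the steady-state error. They derived fixed-point equations under Gaussianity and decoupling assumptions on the a priori error. Deterministic robustness bounds are also available [6]. For a fixed unknown vector, slab projections are known to converge faster than linear estimators in bounded noise [7, 8], and noise-adapted batch rates are known for symmetric log-concave noise [9]. These results leave open whether a hyperslab is the *best* way to use the data in steady state.

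The exact optimality theorems known to us concern linear recursions: the Kalman filter, the $H^\infty$ optimality of LMS [10], and minimax time series prediction [11]. Nonlinear updates for non-Gaussian noise are usually designed by treating the prediction error as Gaussian [12, 13], which is in general an approximation [14]. Score-corrected Kalman filters have optimality guarantees in certain scaling regimes [15], but a density with jumps has no square-integrable score. Jumps are known to produce cube-root scalings in volatility estimation [16].

In this paper, we compare HSPA with all causal filters, with no limit on their memory or computation. We take unit-norm inputs and martingale drifts of power at most $q$, and obtain the following results.

- For uniform noise, we find the exact worst-case error of HSPA for all $\mu\le1$ and $\rho\le B$ (Theorem 1). If $q\le B^2/6$, exactly one choice of $(\mu,\rho)$ is minimax among all causal filters, and it has $\mu=1/2$ (Theorem 2). If $q<B^2/6$, not knowing $q$ costs nothing (Theorem 3).
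- The same design is asymptotically minimax, as $q\to0$, for symmetric unimodal noise whose density is continuous except for jumps to zero at $\pm B$ (Theorem 4).
- For symmetric log-concave noise, the Gaussian approximation gives a rigorous minimax lower bound for every prescribed input. The bound is exact for long filters with independent spherical inputs (Theorem 5).

Our upper bounds come from the energy conservation relation [1]. For the lower bounds, we construct a drift that restores the *shape* of the posterior distribution after every observation, so that a first-order recursion becomes the exact Bayes filter. The scalar coupling involved is an explicit case of classical results on convex order [17–19]. This drift reacts to past noise. For an independent Gaussian random walk, independent isotropic inputs and uniform noise, we prove only that HSPA is within a factor $1.64$ of the Bayes filter.

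## 2. PRELIMINARIES

### 2.1. Notation

We write $(\cdot)^t$ for transposition and $\langle x_i\rangle_n:=n^{-1}\sum_{i<n}x_i$ for a time average. The variable $Z$ is standard Gaussian, with distribution function $\Phi$. The soft threshold is $T_\rho(x):=\operatorname{sign}(x)\max\{|x|-\rho,0\}$.

### 2.2. Data Model and Hyperslab Projection Algorithm

The measurements and the unknown vector $\boldsymbol w_i^{\rm o}\in\mathbb R^N$ obey

$$d_i=\boldsymbol u_i^t\boldsymbol w_i^{\rm o}+v_i,\qquad \boldsymbol w_{i+1}^{\rm o}=\boldsymbol w_i^{\rm o}+\boldsymbol z_i,\qquad i=0,1,\dots \tag{1}$$

Let $\mathcal F_i$ be generated by $\boldsymbol w_0^{\rm o}$, $(\boldsymbol u_j)_{j\le i}$ and $(v_j,\boldsymbol z_j)_{j<i}$. An *environment* is a joint law satisfying (a)–(c) in Table 1, where $q>0$. Assumptions (d)–(f) are used only where stated.

**Table 1.** Assumptions.

| | |
|---|---|
| (a) | $v_i$ is independent of $\mathcal F_i$. Its density $f$ is even, nonincreasing on $[0,\infty)$, and has variance $\sigma^2<\infty$. |
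| (b) | $\boldsymbol w_0^{\rm o}$ and $\boldsymbol z_i$ are square integrable, $\mathrm E[\boldsymbol z_i\mid\mathcal F_i,v_i]=\boldsymbol 0$, and $\limsup_n\langle\mathrm E\Vert\boldsymbol z_i\Vert^2\rangle_n\le q$. |
| (c) | $\Vert\boldsymbol u_i\Vert=1$. |
| (d) | $f$ is uniform on $[-B,B]$. |
| (e) | $f$ is continuous on $[-B,B]$, vanishes elsewhere, and $\beta:=f(B)>0$. |
| (f) | $f$ is log-concave. |

The inputs may be arbitrarily dependent, so shift structure is allowed. A delay line with $\pm1$ entries satisfies (c) after rescaling, with $q$ replaced by $Nq$.

**Algorithm 1 (HSPA [4]).** Let $P_{S_i}$ be the projection onto $S_i:=\{\boldsymbol w:|d_i-\boldsymbol u_i^t\boldsymbol w|\le\rho\}$. Starting from $\boldsymbol w_0=\boldsymbol 0$, set $\boldsymbol w_{i+1}=\boldsymbol w_i+\mu(P_{S_i}(\boldsymbol w_i)-\boldsymbol w_i)$. Equivalently,

$$\boldsymbol w_{i+1}=\boldsymbol w_i+\psi(e_i)\boldsymbol u_i,\qquad e_i:=d_i-\boldsymbol u_i^t\boldsymbol w_i, \tag{2}$$

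with $\psi=\mu T_\rho$. The case $\mu=1$ is the set-membership NLMS (SM-NLMS) algorithm.

### 2.3. Minimax Criterion

A *causal filter* is any sequence of measurable functions $\hat y_i$ of $(\boldsymbol u_j)_{j\le i}$ and $(d_j)_{j<i}$. For (2), $\hat y_i=\boldsymbol u_i^t\boldsymbol w_i$. The a priori error and the steady-state *excess mean-square error* are

$$e_i^{\rm a}:=\boldsymbol u_i^t\boldsymbol w_i^{\rm o}-\hat y_i,\qquad \mathsf{EMSE}:=\limsup_{n\to\infty}\langle\mathrm E|e_i^{\rm a}|^2\rangle_n .$$

For given $f$ and $N$, define

$$V(q):=\inf_{\text{causal filters}}\ \sup_{\text{environments}}\mathsf{EMSE}.$$

We write $V(q\mid\boldsymbol u)$ when the input is restricted to one deterministic sequence $\boldsymbol u$, which the filter may then know in advance. Clearly $V(q\mid\boldsymbol u)\le V(q)$.

A sequence is *orthogonal* if each of its terms belongs, up to sign, to one fixed orthonormal basis. Examples are all inputs with $N=1$, and a delay line fed with an $N$-periodic sequence whose off-peak periodic autocorrelations vanish.

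The input is *spherical* if each $\boldsymbol u_i$ is uniform on the unit sphere and independent of $\boldsymbol w_0^{\rm o}$ and $(\boldsymbol u_j,v_j,\boldsymbol z_j)_{j<i}$. The corresponding minimax value is denoted by $V_N^{\rm sph}(q)$.

## 3. MINIMAX PERFORMANCE ANALYSIS

We first prepare one upper bound and one lower bound. Each theorem is stated after its proof.

Consider (2) with an $\mathcal F_i$-measurable nonlinearity $\psi_i$ such that $|\psi_i(x)|\le|x|$. Put $\widetilde{\boldsymbol w}_i:=\boldsymbol w_i^{\rm o}-\boldsymbol w_i$ and, with $v\sim f$,

$$h_\psi(a):=\mathrm E\big[2a\psi(a+v)-\psi(a+v)^2\big].$$

Expanding the squared norm of $\widetilde{\boldsymbol w}_{i+1}=\widetilde{\boldsymbol w}_i-\psi_i(e_i)\boldsymbol u_i+\boldsymbol z_i$ under (a)–(c) gives the energy conservation relation

$$\mathrm E\|\widetilde{\boldsymbol w}_{i+1}\|^2=\mathrm E\|\widetilde{\boldsymbol w}_i\|^2-\mathrm E h_{\psi_i}(e_i^{\rm a})+\mathrm E\|\boldsymbol z_i\|^2 . \tag{3}$$

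Summing over $i$ yields

$$\limsup_n\langle\mathrm E h_{\psi_i}(e_i^{\rm a})\rangle_n\le q. \tag{4}$$

Now let $\psi=\mu T_\rho$ with $0<\mu\le1$, write $h=h_\psi$, and define

$$P(a):=\Pr(|a+v|>\rho),\quad m(a):=\mathrm E T_\rho(a+v),\quad s(a):=\mathrm E T_\rho(a+v)^2 .$$

Then $m'=P$, $s'=2m$, $m(0)=0$ and $h=2\mu am-\mu^2s$. For almost every $a\ge0$, we have $P'(a)=f(\rho-a)-f(\rho+a)\ge0$. Hence $m$ is convex on $[0,\infty)$, and

$$\frac{h'(a)}{2a}=\mu\Big[(1-\mu)\frac{m(a)}a+P(a)\Big] \tag{5}$$

is nondecreasing on $(0,\infty)$ and at least $\mu(2-\mu)P(0)$. Thus $h$ is a convex, nondecreasing, unbounded function of $a^2$, with $h(0)=-\mu^2s(0)\le0$. Jensen's inequality in (4) gives the following bound.

**Lemma 1.** *Let $0<\mu\le1$, and let $A>0$ be the unique solution of $h(A)=q$. In every environment, HSPA satisfies*

$$\mathsf{EMSE}\le A^2\le\frac{\mu^2s(0)+q}{\mu(2-\mu)P(0)} .$$

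For the lower bound we need a coupling. Let $p$ and $\nu$ be zero-mean densities. We say that $\nu$ *surrounds* $p$ if $p\ge\nu$ on some interval $J$ and $p\le\nu$ off $J$. In that case, a variable $b\sim p$ can be moved to $b'\sim\nu$ with $\mathrm E[b'\mid b]=b$, as follows.

If $p=\nu$, take $b'=b$. Otherwise, the surplus $(p-\nu)_+$ and the deficit $(\nu-p)_+$ have equal mass and equal first moment. The deficit therefore has mass on both sides of $J$. Let $\nu_-$ and $\nu_+$ be its two normalized parts, with means $m_-<m_+$. Keep $b'=b$ with probability $\min\{1,\nu(b)/p(b)\}$. If $b$ is not kept, then $b\in J\subset[m_-,m_+]$. In that case draw $b'$ from $\nu_+$ with probability $(b-m_-)/(m_+-m_-)$, and from $\nu_-$ otherwise.

This rule preserves the conditional mean. The moved mass is a combination of $\nu_-$ and $\nu_+$ with the same mass and first moment as the deficit. These two conditions determine the combination, so it equals the deficit, and $b'\sim\nu$.

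Now let $a\sim\nu$ have variance $\zeta$ and be independent of $v$. Put $\varphi(e):=\mathrm E[a\mid a+v=e]$. Let the input be deterministic or spherical, and suppose that:

1. for almost every $e$, the density $\nu$ surrounds the conditional density of $a-\varphi(e)$ given $a+v=e$;
2. there is a law $\Pi$ on $\mathbb R^N$ such that, for $\boldsymbol\theta\sim\Pi$ and every possible input vector $\boldsymbol u$, the variable $\boldsymbol u^t\boldsymbol\theta$ has density $\nu$ and is independent of $\boldsymbol\theta-\boldsymbol u\boldsymbol u^t\boldsymbol\theta$.

Draw $\boldsymbol w_0^{\rm o}\sim\Pi$ and run (2) with $\psi=\varphi$. At time $i$, put $b_i:=\boldsymbol u_i^t\widetilde{\boldsymbol w}_i-\varphi(e_i)$. Apply the coupling associated with $e_i$, using fresh randomness, and set

$$\boldsymbol z_i:=(b_i'-b_i)\boldsymbol u_i . \tag{6}$$

This increment has conditional mean zero.

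We claim that $\widetilde{\boldsymbol w}_i\sim\Pi$, independently of $(\boldsymbol u_j)_{j\le i}$ and $(d_j)_{j<i}$. Suppose this holds at time $i$. Observing $d_i$ is equivalent to observing $e_i$. By condition 2, this leaves the component of $\widetilde{\boldsymbol w}_i$ orthogonal to $\boldsymbol u_i$ unchanged in law and independent of the parallel component. The update and the drift replace the parallel component by $b_i'$, whose conditional density is $\nu$. So $\widetilde{\boldsymbol w}_{i+1}$ has conditional law $\Pi$. The next input carries no information about it, which proves the claim.

Finally, $\mathrm E\|\boldsymbol z_i\|^2=\mathrm E b_i'^2-\mathrm E b_i^2=\mathrm E\varphi(a+v)^2$. We have shown the following.

**Lemma 2.** *Under conditions 1 and 2, the drift (6) has power $\mathrm E\varphi(a+v)^2$. In this environment, every causal filter satisfies*

$$\mathrm E|e_i^{\rm a}|^2=\zeta+\mathrm E|\hat y_i-\boldsymbol u_i^t\boldsymbol w_i|^2\qquad\text{for all }i, \tag{7}$$

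*where $\boldsymbol w_i$ is generated by (2) with $\psi=\varphi$.*

### 3.1. Uniform Noise Assumption

Assume (d). Let $0<\mu\le1$ and $\varepsilon:=B-\rho\in[0,B]$. Then $s(0)=\varepsilon^3/(3B)$, and $P(a)=\varepsilon/B$ for $|a|\le\varepsilon$. By (5),

$$h(a)=\frac{\mu(2-\mu)\varepsilon}{B}\,a^2-\frac{\mu^2\varepsilon^3}{3B},\qquad |a|\le\varepsilon. \tag{8}$$

We first show that the bound $A^2$ in Lemma 1 is attained. Take an orthogonal input, use coordinates in its basis, and let $M:=\max\{A,\varepsilon\}$.

If $a+v>\rho$, then $a-T_\rho(a+v)=\rho-v\in[-\varepsilon,a]$. The case $a+v<-\rho$ is symmetric. Since $\mu\le1$, the update therefore keeps $\widetilde{\boldsymbol w}_i$ in $[-M,M]^N$. Start at a vertex of this cube. Call a *push* the zero-mean drift step that sends the coordinate just observed to $\pm M$.

If $A\ge\varepsilon$, push at every step. Then $|e_i^{\rm a}|=A$ for all $i$, and (3) gives $\mathrm E\|\boldsymbol z_i\|^2=h(A)=q$.

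If $A<\varepsilon$, put $W_n:=\sum_{i<n}\mathrm E\|\boldsymbol z_i\|^2$. Push at time $i$ if $W_i<qi$, and otherwise set $\boldsymbol z_i=\boldsymbol 0$. Then $W_n\le qn+\varepsilon^2$. In any run of $k$ consecutive pushes, all but at most $N$ steps have $|e_i^{\rm a}|=\varepsilon$. By (3), the run adds at least $kh(\varepsilon)-O(1)\ge kq-O(1)$ to $W$. Hence $W_n=qn+O(1)$ and $\langle\mathrm Eh(e_i^{\rm a})\rangle_n\to q$. Since (8) is affine in $a^2$, we get $\mathsf{EMSE}=A^2$.

**Theorem 1.** *Assume (a)–(d), $0<\mu\le1$ and $0\le\rho\le B$. The worst-case EMSE of HSPA equals $A^2$, where $h(A)=q$, and it is attained on every orthogonal input. In particular, it equals*

$$\frac{\mu(B-\rho)^2}{3(2-\mu)}+\frac{Bq}{\mu(2-\mu)(B-\rho)}$$

*whenever this number is at most $(B-\rho)^2$.*

We next compare HSPA with arbitrary filters. Let $q\le B^2/6$, $\mu=1/2$ and $\varepsilon=(6Bq)^{1/3}\le B$. Theorem 1 gives the worst-case value $\varepsilon^2/9+2\varepsilon^2/9=\varepsilon^2/3$.

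Let $\nu$ be uniform on $[-\varepsilon,\varepsilon]$. Given $a+v=e$, the variable $a$ is uniform on $[-\varepsilon,\varepsilon]\cap[e-B,e+B]$. This is the whole interval if $|e|\le B-\varepsilon$. It is $[e-B,\varepsilon]$ if $e>B-\varepsilon$, and the mirror image for negative $e$. Its midpoint is

$$\varphi(e)=\tfrac12T_{B-\varepsilon}(e). \tag{9}$$

So *the Bayes update is a half-step projection onto a hyperslab*.

The centered posterior is uniform on $[-\ell,\ell]$ with $\ell=\varepsilon-|\varphi(e)|$, so condition 1 holds. For an orthogonal input, condition 2 holds with $\Pi$ uniform on $[-\varepsilon,\varepsilon]^N$. Since $\mathrm E[a\varphi]=\mathrm E\varphi^2$, equation (8) gives

$$\mathrm E\varphi^2=\mathrm Eh(a)=\frac{\varepsilon^3}{4B}-\frac{\varepsilon^3}{12B}=q .$$

By Lemma 2, every causal filter has $\mathsf{EMSE}\ge\varepsilon^2/3$ in this environment.

For uniqueness, suppose that (2) with a Lipschitz $\psi$ is also minimax. Run it in this environment with a constant input, and let $\delta_i$ be its prediction minus that of HSPA. By (7), $\langle\mathrm E\delta_i^2\rangle_n\to0$. With $e_i$ the residual of HSPA,

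$$\psi(e_i-\delta_i)-\varphi(e_i)=\delta_{i+1}-\delta_i .$$

Thus $\langle\mathrm E|\psi(e_i)-\varphi(e_i)|^2\rangle_n\to0$. All $e_i$ have the same density, which is positive on $(-B-\varepsilon,B+\varepsilon)$. Hence $\psi=\varphi$ there. This proves our main result.

**Theorem 2.** *Assume (a)–(d) and $q\le B^2/6$. For every $N$ and every orthogonal input $\boldsymbol u$,*

$$V(q)=V(q\mid\boldsymbol u)=\tfrac13(6Bq)^{2/3}.$$

*HSPA with*

$$\mu=\tfrac12,\qquad\rho=B-(6Bq)^{1/3} \tag{10}$$

*has $\mathsf{EMSE}\le V(q)$ in every environment. Every Lipschitz nonlinearity in (2) with this property agrees with $\frac12T_\rho$ on $|e|\le 2B-\rho$. In particular, (10) is the only minimax choice of $(\mu,\rho)$.*

**Remark 1.** Linear filters lose an unbounded factor as $q\to0$. Let $\zeta_{\rm L}>0$ solve $\zeta_{\rm L}^2/(\zeta_{\rm L}+\sigma^2)=q$. For any prescribed input, take $\boldsymbol w_0^{\rm o}\sim\mathcal N(\boldsymbol 0,\zeta_{\rm L}\boldsymbol I)$ and $\boldsymbol z_i=\sqrt q\,Z_i\boldsymbol u_i$, with independent standard Gaussian $Z_i$. The Kalman prediction covariance stays equal to $\zeta_{\rm L}\boldsymbol I$. So every filter that is linear in the measurements has $\mathsf{EMSE}\ge\zeta_{\rm L}\ge\sigma\sqrt q$. By Lemma 1, NLMS with $\mu=\zeta_{\rm L}/(\zeta_{\rm L}+\sigma^2)$ attains $\zeta_{\rm L}$. In Gaussian noise the Kalman filter is Bayes, so NLMS is then minimax and no positive threshold can improve on it.

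**Remark 2.** If (c) is relaxed to $\|\boldsymbol u_i\|\le1$, then (3) becomes an inequality and (4) still holds. Theorem 2 then holds for the recursion (2), which is HSPA with stepsize $\mu\|\boldsymbol u_i\|^2$.

### 3.2. Unknown Drift Power

Time-varying thresholds are common in set-membership filtering; see e.g. [20]. We give one that reaches the minimax value. Keep (d) and rescale so that $B=1$.

**Algorithm 2 (self-tuned HSPA).** Let $\eta_0=1$, $\gamma_i=(i+1)^{-1/2}$ and $\Lambda_i=(i+1)^{1/8}$. At time $i$, put $\varepsilon_i=1/\eta_i$ and apply (2) with $\psi_i=\frac12T_{1-\varepsilon_i}$. Then set

$$g_i=\min\{\psi_i(e_i)^2,\Lambda_i\}-\varepsilon_i^3/6,\qquad \eta_{i+1}=P_{[1,\Lambda_i]}(\eta_i-\gamma_ig_i).$$

Let $q<1/6$, $\varepsilon_*:=(6q)^{1/3}<1$ and $h_*(a):=\frac34\varepsilon_*a^2-\frac1{12}\varepsilon_*^3$. For $\psi=\frac12T_{1-\varepsilon}$ with $0<\varepsilon\le1$, we have $h=am-s/4$. Since $s''=2P\ge2\varepsilon$ and $m$ is convex on $[0,\infty)$,

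$$\varepsilon a^2\le s(a)-\varepsilon^3/3\le a\,m(a).$$

In terms of $G(a):=s(a)/4-\varepsilon^3/6$, these inequalities read $a^2\le4G/\varepsilon+\varepsilon^2/3$ and $h\ge3G+\varepsilon^3/6$. Using $3\varepsilon_*\varepsilon^2\le\varepsilon_*^3+2\varepsilon^3$, we obtain

$$h_*(a)-h(a)\le3G(a)\,(\varepsilon_*/\varepsilon-1). \tag{11}$$

For all large $\Lambda$, (11) remains true with $G$ replaced by

$$G_\Lambda(a):=\mathrm E\min\{\psi(a+v)^2,\Lambda\}-\varepsilon^3/6 .$$

If $\varepsilon\ge\varepsilon_*$, this follows from $G_\Lambda\le G$. Suppose $\varepsilon<\varepsilon_*$. We have $h(a)=\frac34a^2+O(1+|a|)$ uniformly in $\varepsilon$, so there is $a_0\ge1$, depending only on $q$, such that $h_*\le h$ for $|a|\ge a_0$. Let $\Lambda\ge(a_0+1)^2$. For $|a|\le a_0$, we have $G_\Lambda=G$. For $|a|>a_0$, we have $G_\Lambda(a)\ge G(a_0)\ge0$, while the left side of (11) is nonpositive.

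Consequently, with $\eta_*:=1/\varepsilon_*$ and for all $i$ beyond some $i_0$,

$$\mathrm E\big[h_*(e_i^{\rm a})-h_{\psi_i}(e_i^{\rm a})\big]\le3\varepsilon_*\,\mathrm E[g_i(\eta_i-\eta_*)] .$$

We bound the right side as in online gradient descent [21]. Enlarge $i_0$ so that $\Lambda_{i_0}\ge\eta_*$. Projections are nonexpansive, so for $i\ge i_0$,

$$g_i(\eta_i-\eta_*)\le\frac{(\eta_i-\eta_*)^2-(\eta_{i+1}-\eta_*)^2}{2\gamma_i}+\frac{\gamma_i\Lambda_i^2}2 .$$

The sum over $i_0\le i<n$ is at most $\Lambda_n^2/(2\gamma_n)+\frac12\sum_{i<n}\gamma_i\Lambda_i^2=O(n^{3/4})$. Now (4) gives $\frac34\varepsilon_*\mathsf{EMSE}-\varepsilon_*^3/12\le\varepsilon_*^3/6$, that is, $\mathsf{EMSE}\le\varepsilon_*^2/3$.

**Theorem 3.** *Assume (a)–(d) and $q<B^2/6$. Algorithm 2, which uses $B$ but not $q$, has $\mathsf{EMSE}\le\frac13(6Bq)^{2/3}$ in every environment.*

### 3.3. Hard-Edge Assumption

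We now replace (d) by (e), fix $N$, and let $q\to0$. For $\rho=B-\varepsilon$ with $\varepsilon\to0$, we have $P(0)\sim2\beta\varepsilon$ and $s(0)\sim2\beta\varepsilon^3/3$. With $\mu=1/2$ and $\varepsilon=(3q/\beta)^{1/3}$, Lemma 1 gives $\mathsf{EMSE}\le(1+o(1))\varepsilon^2/3$.

For the lower bound, fix an orthogonal input and $\tau>0$, and let $\varepsilon\to0$. Divide time into windows of $K=\lceil\tau/\varepsilon\rceil$ steps. The environment maintains an auxiliary vector $\boldsymbol c_i$.

- Just before each window, it sets $\boldsymbol c_i$ equal to the true vector. It then adds to the true vector an independent uniform point of $[-\varepsilon,\varepsilon]^N$. This costs drift energy $N\varepsilon^2/3$.
- Within the window, it updates $\boldsymbol c_i$ by (2) with the nonlinearity (9), and uses the drift rule (6) of Section 3.1 unchanged.

Put $\boldsymbol\theta_i=\boldsymbol w_i^{\rm o}-\boldsymbol c_i$, $a_i=\boldsymbol u_i^t\boldsymbol\theta_i$ and $e_i=a_i+v_i$. Since $|v_i|\le B$, we still have $|b_i|\le\varepsilon-|\varphi(e_i)|$. The rule therefore has conditional mean zero and keeps $\boldsymbol\theta_i$ in the cube. Its increment vanishes unless $|e_i|>B-\varepsilon$.

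Within a window, $(\boldsymbol\theta_i,e_i)$ is a Markov chain. It is independent of the earlier measurements and of the initial value of $\boldsymbol c_i$. Given $a_i=a$, the residual has density $f(e-a)$. We compare this chain with one in which that density is replaced by

$$\bar f_a(e):=\begin{cases}f(e)+\lambda,&|e|\le B-\varepsilon,\\ \beta\,\mathbf 1\{|e-a|\le B\},&|e|>B-\varepsilon .\end{cases}$$

The second part has mass $2\beta\varepsilon$ for every $|a|\le\varepsilon$. So the normalizing constant $\lambda$ is independent of $a$, and $0\le\lambda=O(\varepsilon)$.

In the comparison chain, the posterior of a uniform $a$ is exactly that of Section 3.1. By the induction preceding Lemma 2, $a_i$ is uniform and independent of the earlier residuals. The drift power is $\mathrm E\varphi^2=\beta\varepsilon^3/3$, since the edge density $1/(2B)$ has been replaced by $\beta$.

Both $f(\cdot-a)$ and $\bar f_a$ are supported on $[a-B,a+B]$ and are at least $\beta$ there. Uniformly in $|a|\le\varepsilon$, their difference is $o(1)$ in supremum norm, by uniform continuity. It is $O(\varepsilon)$ in $L^1$, because $f$ has bounded variation. Their $\chi^2$ divergence, and hence their relative entropy, is therefore $o(\varepsilon)$. By the chain rule and Pinsker's inequality [22], the laws of the two chains over a window differ by $o(1)$ in total variation.

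This has two consequences.

*Prediction error.* Given the history before the window, any filter amounts to predicting $a_i$ from the earlier residuals. Clipping the prediction to $[-\varepsilon,\varepsilon]$ only helps, and bounds the loss by $4\varepsilon^2$. The true mean-square error is thus at least $\varepsilon^2/3-o(\varepsilon^2)$, uniformly over filters and times.

*Drift power.* On $|e|>B-\varepsilon$ we have $f(e-a)\le(1+o(1))\bar f_a(e)$. So the true conditional drift energy given $a_i$ is at most $1+o(1)$ times that of the comparison chain. The latter is a function of $a_i$ bounded by $8\beta\varepsilon^3$. The true energy per step is therefore at most $\beta\varepsilon^3/3+o(\varepsilon^3)$.

Including the restarts, the average power is at most $(\beta+N/\tau+o(1))\varepsilon^3/3$. The choice $\varepsilon^3=3q/(\beta+2N/\tau)$ satisfies (b) for small $q$. Letting $q\to0$ and then $\tau\to\infty$ gives the following result.

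**Theorem 4.** *Assume (a)–(c) and (e), and fix $N$ and an orthogonal input $\boldsymbol u$. As $q\to0$,*

$$V(q)\sim V(q\mid\boldsymbol u)\sim\tfrac13\,(3q/\beta)^{2/3}.$$

*The worst-case EMSE of HSPA with $\mu=1/2$ and $\rho=B-(3q/\beta)^{1/3}$ has the same asymptotics.*

### 3.4. Log-Concavity Assumption

To treat non-orthogonal inputs, we use a rotation-invariant $\Pi$. Assume (f). For $a=\sqrt rZ$ independent of $v$, define

$$\varphi_r(e):=\mathrm E[a\mid a+v=e],\qquad Q(r):=\mathrm E\varphi_r(a+v)^2,$$

with $\varphi_0=0$. The centered posterior density divided by the $\mathcal N(0,r)$ density is proportional to

$$\exp\big(-b\varphi_r(e)/r\big)\,f\big(e-\varphi_r(e)-b\big).$$

This is log-concave in $b$, so its superlevel sets are intervals and condition 1 holds. Condition 2 holds for *every* input with $\Pi=\mathcal N(\boldsymbol 0,r\boldsymbol I)$. Lemma 2 therefore gives

$$V(Q(r)\mid\boldsymbol u)\ge r,\qquad V_N^{\rm sph}(Q(r))\ge r. \tag{12}$$

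We show in three steps that the second bound is attained as $N\to\infty$. Matching the nonlinearity to the current error level is an idea found in [12, 13, 23].

*Step 1: convexity of $Q$.* Let $M_k$ be the $k$th conditional central moment of $v$ given $a+v$. The coupling gives $M_2=\operatorname{Var}(a\mid a+v)\le r$. Differentiating $\varphi_r(e)=e-\mathrm E[v\mid e]$ gives $\varphi_r'=1-M_2/r\in[0,1]$. So $\varphi_r$ is 1-Lipschitz, and it is odd by symmetry.

Put $t=1/r$ and $\mathrm{mmse}(t):=\mathrm EM_2$, so that $Q(r)=r-\mathrm{mmse}(t)$. For $t>0$, it is proved in [24] that

$$\mathrm{mmse}'(t)=-\mathrm EM_2^2,\qquad \mathrm{mmse}''(t)=\mathrm E[2M_2^3-M_3^2].$$

Hence

$$Q'(r)=1-t^2\mathrm EM_2^2<1,\qquad Q''(r)=t^3\,\mathrm E\big[2M_2^2(1-tM_2)+tM_3^2\big]\ge0 .$$

Comparison with the best linear estimate gives $r^2/(r+\sigma^2)\le Q(r)\le r$. Thus $Q$ is a convex increasing bijection of $[0,\infty)$. Let $\zeta:=Q^{-1}(q)$, and let $L(r):=q+Q'(\zeta)(r-\zeta)\le Q(r)$ be the tangent at $\zeta$.

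*Step 2: choice of nonlinearity.* Put $H_\psi(r):=\mathrm Eh_\psi(\sqrt rZ)$ and $R(r):=\sqrt{r+\sigma^2}$. For odd 1-Lipschitz $\psi$, the function $H_\psi$ is continuous and $|H_\psi|\le3R^2$. Also $H_{\varphi_r}(r)=Q(r)\ge L(r)$. For the identity map, $H_{\rm id}(r)=r-\sigma^2$. Since $Q'(\zeta)<1$, the difference $L-H_{\rm id}$ is bounded above, and it is negative once $R(r)$ exceeds some $R_0$.

Fix $\delta>0$. The relatively open sets $\{R(r):H_\psi(r)>L(r)-\delta\}$, with $\psi$ ranging over the functions $\varphi_{r'}$ and the identity, cover $[\sigma,\infty)$. One of them contains $(R_0,\infty)$. By compactness, there are $\omega\in(0,1)$ and a measurable selection $x\mapsto\psi^x$, taking finitely many values, such that

$$H_{\psi^x}(r)>L(r)-\delta\quad\text{whenever }|x-R(r)|<\omega,$$

with $\psi^x={\rm id}$ for $x\ge R_0+1$.

If $|x-R(r)|\ge\omega$ and $x<R_0+1$, then $R(r)$ is at most a constant times $|x-R(r)|$. Together with the bounds above, this gives

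$$H_{\psi^x}(r)\ge L(r)-\delta-C\,(x-R(r))^2\qquad\text{for all }x,r\ge0 . \tag{13}$$

Here and below, $C$ depends only on $f$, $q$ and $\delta$.

*Step 3: the filter.* Let $k=\lfloor N^{1/3}\rfloor$. For $i\ge k$, let $x_i$ be the root mean square of $e_{i-k},\dots,e_{i-1}$, and use $\psi_i=\psi^{x_i}$ in (2). For $i<k$, use the identity. Put $r_i=\|\widetilde{\boldsymbol w}_i\|^2/N$ and $R_i=R(r_i)$.

Given the past before $\boldsymbol u_i$ is drawn, $e_i^{\rm a}$ is distributed as $\sqrt{r_i}Z_N$, where $Z_N$ is $\sqrt N$ times a coordinate of a uniform unit vector. We have $\mathrm EZ_N^2=1$ and $\mathrm EZ_N^4\le3$, and $Z_N\to Z$ in $L^2$ under a suitable coupling. Moreover,

$$|h_\psi(a)-h_\psi(a')|\le4|a-a'|(|a|+|a'|+\sigma).$$

It follows that

$$\mathrm E|e_i^{\rm a}|^2=\mathrm Er_i,\qquad \mathrm Eh_{\psi_i}(e_i^{\rm a})\ge\mathrm EH_{\psi_i}(r_i)-o_N(1)\,\mathrm ER_i^2, \tag{14}$$

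where $o_N(1)\to0$ as $N\to\infty$, uniformly over times and environments.

It remains to bound $x_i-R_i$. Let $l=i-k$, and let $\bar x_i$ be the root mean square of $\boldsymbol u_j^t\widetilde{\boldsymbol w}_l+v_j$ over $l\le j<i$. Given $\widetilde{\boldsymbol w}_l$, these variables are i.i.d., with second moment $R_l^2$ and fourth moment at most $CR_l^4$. So

$$\mathrm E(\bar x_i-R_l)^2\le\mathrm E\big[(\bar x_i^2-R_l^2)^2/R_l^2\big]\le C\,\mathrm ER_l^2/k .$$

For $l\le j\le i$, the Cauchy–Schwarz inequality gives

$$\frac{\mathrm E\|\widetilde{\boldsymbol w}_j-\widetilde{\boldsymbol w}_l\|^2}N\le\frac kN\sum_{j'=l}^{i-1}\big(\mathrm ER_{j'}^2+\mathrm E\|\boldsymbol z_{j'}\|^2\big).$$

By the triangle inequality and the independence of each new input, the right side also bounds $\mathrm E(x_i-\bar x_i)^2$ and $\mathrm E(R_i-R_l)^2$. Therefore

$$\frac1n\sum_{i=k}^{n-1}\mathrm E(x_i-R_i)^2\le C\Big(\frac1k+\frac{k^2}N\Big)\big\langle\mathrm ER_i^2+\mathrm E\|\boldsymbol z_i\|^2\big\rangle_n .$$

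Combine this with (4), (13) and (14). With $\bar r_n:=\langle\mathrm Er_i\rangle_n$, we get for all large $n$

$$L(\bar r_n)\le q+2\delta+o_N(1)(1+\bar r_n).$$

Since $L$ has positive slope, $\mathsf{EMSE}\le\zeta+2\delta/Q'(\zeta)+o_N(1)$. As $\delta$ is arbitrary, we obtain the following result.

**Theorem 5.** *Assume (a)–(c) and (f). For all $q>0$, all $N$ and every input sequence $\boldsymbol u$, both $V(q\mid\boldsymbol u)$ and $V_N^{\rm sph}(q)$ are at least $Q^{-1}(q)$. Moreover,*

$$\lim_{N\to\infty}V_N^{\rm sph}(q)=Q^{-1}(q),$$

*and this value is approached by filters of the form (2) with a data-dependent nonlinearity.*

We now evaluate $Q$ for uniform noise. If $F$ is the density of $a+v$, then $\varphi_r=-rF'/F$. Put $D=2B/\sqrt r$, $\alpha_1=\Phi'(x-D)/\Phi'(x)$ and $\alpha_2=\Phi(x-D)/\Phi(x)$. Using the symmetry of $F$,

$$Q(r)=\frac{r^{3/2}}B\int_{-\infty}^{D/2}\frac{\Phi'(x)^2}{\Phi(x)}\cdot\frac{(1-\alpha_1)^2}{1-\alpha_2}\,dx .$$

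On the range of integration $\alpha_1\le1$, and $\alpha_2\le\alpha_1$ because $\Phi'/\Phi$ is decreasing. The last factor is thus at most one, and it tends to one as $r\to0$. Hence $Q(r)\le\kappa r^{3/2}/B$, with asymptotic equality as $r\to0$, where

$$\kappa:=\int_{\mathbb R}\frac{\Phi'(x)^2}{\Phi(x)}\,dx\approx0.9032 .$$

**Corollary 1.** *Assume (a)–(d) and $q\le B^2/6$, and let $c_*:=(6\kappa)^{2/3}/3<1.029$. For every $N$ and every input sequence $\boldsymbol u$,*

$$V(q)/c_*\le V(q\mid\boldsymbol u)\le V(q).$$

*So HSPA with (10) is within $0.13$ dB of minimax on each input. For spherical inputs, $V(q)/V_N^{\rm sph}(q)\to c_*$ as $N\to\infty$ and then $q\to0$.*

### 3.5. Independence Assumption

Finally, consider the textbook tracking model. Assume (d). Let the $\boldsymbol z_i$ be i.i.d. $\mathcal N(\boldsymbol 0,q\boldsymbol I/N)$, and let the $\boldsymbol u_i$ be i.i.d. unit vectors with $\mathrm E\boldsymbol u_i\boldsymbol u_i^t=\boldsymbol I/N$. Let the initial vector, input, noise and drift be mutually independent. We use an entropy-power recursion of the kind used in data-rate theorems [25]. Differential entropy is denoted by $\mathcal H$.

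Fix a causal filter with $\mathsf{EMSE}=\xi<\infty$. Let $\zeta_i=\mathrm E|e_i^{\rm a}|^2$, and let $\Gamma$ be the distribution function of $e_i^{\rm a}$. The density of $e_i^{\rm a}+v_i$ is $[\Gamma(e+B)-\Gamma(e-B)]/(2B)$.

Put $\chi(x)=-x\log x$. Subadditivity of entropy, applied to the indicators of two nested events, gives $\chi(y-x)\le\chi(y)+\chi(1-x)$ for $0\le x\le y\le1$. So the conditional information $I_i$ that $d_i$ adds about $\boldsymbol w_i^{\rm o}$ satisfies

$$
\begin{aligned}
2I_i&\le2\big[\mathcal H(e_i^{\rm a}+v_i)-\mathcal H(v_i)\big]\le\frac1B\int_{\mathbb R}\big[\chi(\Gamma)+\chi(1-\Gamma)\big]dx\\
&=\frac1B\int_0^1\Gamma^{-1}(y)\log\frac y{1-y}\,dy\le\frac{\pi\sqrt{\zeta_i}}{\sqrt3B}.
\end{aligned}
$$

The last two steps are integration by parts and the Cauchy–Schwarz inequality.

Let $\mathcal P_i:=(2\pi \mathrm e)^{-1}\exp\big(2\mathcal H(\boldsymbol w_i^{\rm o}\mid(\boldsymbol u_j,d_j)_{j<i})/N\big)$, and let $\boldsymbol\Sigma_i$ be the mean posterior covariance. The Gaussian maximum entropy bound and the isotropy of $\boldsymbol u_i$ give $\mathcal P_i\le\operatorname{tr}\boldsymbol\Sigma_i/N\le\zeta_i$. The entropy power inequality [22], applied conditionally and averaged by Jensen's inequality, gives

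$$\mathcal P_{i+1}\ge\mathcal P_i\exp(-2I_i/N)+q/N .$$

Using $-\log(1-x)\ge x$, we obtain for $i\ge1$

$$q/\zeta_{i+1}\le2I_i+N\log(\mathcal P_{i+1}/\mathcal P_i).$$

Average over $i$. The logarithms telescope, and $\mathcal P_n\le\zeta_n=O(n)$. Jensen's inequality then gives $q/\xi\le\pi\sqrt\xi/(\sqrt3B)$.

**Proposition 1.** *In this model, every causal filter has $\mathsf{EMSE}\ge(\sqrt3Bq/\pi)^{2/3}$. For $q\le B^2/6$, HSPA with (10) is therefore within a factor $(2\pi/3)^{2/3}<1.64$ of the Bayes filter.*

## 4. NUMERICAL RESULTS

Table 2 evaluates the formulas above for uniform noise with $B=1$. It contains no simulation data, and its entries hold for every $N$.

For the classical SM-NLMS choice $\mu=1$, $\rho=B$, direct integration gives $h(a)=|a|^3/(3B)$ for $|a|\le2B$. By Theorem 1, its worst-case EMSE is $(3Bq)^{2/3}$ when $q\le B^2/6$. This is $2.76$ dB above the minimax value. The gap between the best linear filter and HSPA grows by about $1.7$ dB for each tenfold decrease in $q$.

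**Table 2.** Worst-case steady-state EMSE in dB.

| $q$ | Best linear filter | SM-NLMS, $\rho=B$ | HSPA with (10) | Lower bound for every input |
|---|---|---|---|---|
| $10^{-2}$ | −12.01 | −10.15 | −12.92 | −13.04 |
| $10^{-4}$ | −22.35 | −23.49 | −26.25 | −26.37 |
| $10^{-6}$ | −32.38 | −36.82 | −39.58 | −39.71 |
| $10^{-8}$ | −42.39 | −50.15 | −52.92 | −53.04 |

## 5. CONCLUDING REMARKS

For unit-norm inputs, uniform noise and martingale drift of power $q\le B^2/6$, no causal filter has a smaller worst-case steady-state error than a half-step projection onto a hyperslab. The optimal slab is strictly narrower than the noise bound. The stepsize $1/2$ arises because an informative measurement moves one endpoint of the posterior interval, so the midpoint moves half as far.

The analysis also gives an exact meaning to the Gaussian assumption of [4]. For log-concave noise, the drift (6) makes the a priori error of the matched nonlinear filter exactly Gaussian. This drift is asymptotically least favorable for long filters with spherical inputs.

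We have not determined $V(q)$ for uniform noise when $q>B^2/6$. The exact minimax value over drifts that are independent of the noise also remains open.
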